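# Sharp sparsity thresholds for the LASSO estimator of a cointegrating vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koo, Anderson, Seo and Yao derive an $n$-rate limit distribution for the LASSO estimator of a cointegrating vector, in a predictive regression with a fixed number of integrated predictors and $p$ stationary ones. This paper determines how large the number $s$ of relevant stationary predictors can be before that limit fails. The class of models has one cointegrating relation and well-conditioned, strictly stationary, sub-Gaussian predictors with geometrically decaying dependence. We take $\ln n\lesssim\ln p\lesssim n^{1/6}$ and a penalty of order $\ln p/\sqrt n$.

Without an intercept, the limit holds throughout the class if and only if $s=o(\sqrt n)$. Necessity comes from a one-dependent example with the second moments of Gaussian white noise, in which the limit acquires an explicit drift. With an unpenalised intercept, the limit holds throughout the class if and only if $s=o(n/\ln^2p)$. This gain needs more than covariance stationarity: one break in third moments brings the failure back to $s\asymp\sqrt n$.

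Keywords: predictive regression, cointegration, LASSO, sparsity, lower bound

JEL: C13, C22, C55

## 1 Introduction

This paper asks how far the distribution theory of Koo, Anderson, Seo and Yao (2020), henceforth KASY, can be extended. KASY apply the LASSO to a predictive regression with a few cointegrated predictors and many stationary ones. Their Proposition 2 states that the normalised coefficients of the integrated predictors converge at rate $n$, with the limit that would obtain if the other coefficients were known. (We refer to the working-paper version throughout.)

For this to hold, the error in fitting the stationary predictors must be negligible after it is multiplied by a stochastic trend. Hölder's inequality bounds the product by a term of order $s\lambda\sqrt{\ln p}$, where $\lambda$ is the penalty level. That route requires $s$ to be smaller than $\sqrt n$ by a power of $\ln p$. It leaves open whether the restriction belongs to the estimator or to the proof.

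We settle the question for a single cointegrating relation, well-conditioned sub-Gaussian predictors with geometrically decaying dependence, and $\ln n\lesssim\ln p\lesssim n^{1/6}$. For KASY's penalty $\lambda\asymp\ln p/\sqrt n$ the findings are as follows.

1. **Without an intercept the threshold is exactly $\sqrt n$.** We construct predictors whose autocorrelation depends on the sign of the latest return shock. When $s\asymp\sqrt n$, the limit distribution contains a drift. When $\sqrt n\ll s\ll n/\ln^2p$, the estimation error has exact order $s/n^{3/2}$. Conversely, $s=o(\sqrt n)$ suffices in every strictly stationary model of the class, with no logarithmic loss.

2. **With an intercept the threshold is exactly $n/\ln^2p$.** Under strict stationarity, the fixed-dimensional limit holds whenever the usual bound $s\lambda^2$ on the prediction error tends to zero. No debiasing, sample splitting or lower bound on the nonzero stationary coefficients is needed. The trends may be endogenous.

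3. **Covariance stationarity is not enough for the second result.** A break that leaves all second moments unchanged restores the drift at $s\asymp\sqrt n$, even with an intercept.

The intercept is often omitted from theory as a matter of notation. Here it nearly squares the admissible number of relevant predictors.

Section 2 reviews related work and Section 3 sets out the model. Section 4 gives the examples, Section 5 gives the matching positive results, and Section 6 concludes. Regularity conditions and proofs are collected in Appendix A.

## 2 Relevant literature

Lee, Shi and Gao (2022) study LASSO variants with mixed persistence in fixed dimension. Mendes (2011) proves an oracle property for the adaptive LASSO with many stationary regressors. Mei and Shi (2024) obtain rates with many unit roots, for sparsity below $n^{1/4}$. Gao, Lee, Mei and Shi (2024) obtain inference by combining instruments with debiasing. Chen, Liao, Mei and Shi (2026) prove oracle properties for folded concave penalties under cointegration and a minimal signal condition.

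The last three papers let the number of persistent predictors grow, which we do not. To our knowledge, this literature has no necessary and sufficient sparsity condition for the limit distribution. Nor does it establish that limit for the plain LASSO at nearly linear sparsity.

A square-root barrier is familiar from independent data (Cai and Guo, 2017). It can be passed for Gaussian designs with known covariance (Javanmard and Montanari, 2018; Bellec and Zhang, 2022) and in randomised experiments (Wager et al., 2016). Those arguments use independence across observations. Here the observations are dependent, and the regressor of interest may be driven by the same shocks as the other variables.

The drift in our example is related to the feedback bias of Stambaugh (1999) and its many-regressor version in Mikusheva and Sølvsten (2024). Those biases come from linear feedback, which is absent from our example. A closer algebraic relative is the leverage bias in regression adjustment (Lei and Ding, 2021). The process itself is a variant of the bilinear models of Granger and Andersen (1978).

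Several tools are borrowed. Dependence is measured by coupling, following Wu (2005). The basic LASSO bounds follow Bickel, Ritov and Tsybakov (2009) and Belloni and Chernozhukov (2013). Chen, Syrgkanis and Austern (2022) use stability under resampling in place of sample splitting. Bousquet, Klochkov and Zhivotovskiy (2020) use dyadic telescoping for stable algorithms with independent data.

The new step is to cut a dependent sample into independent blocks at every dyadic scale. The change in fitted values between consecutive scales is small and exchangeable across blocks, and is therefore nearly orthogonal to a demeaned random walk.

## 3 Econometric framework: Predictive regression

Consider
$$y_t=\mu_0+x_{t-1}'\beta_0+z_{t-1}'\alpha_0+u_t,\qquad t=1,\dots,n. \tag{1}$$
Here $x_t\in\mathbb R^k$ is integrated, $k\ge2$ is fixed, and $z_t\in\mathbb R^p$ is stationary with mean zero. The vector $\alpha_0$ has at most $s$ nonzero entries, where $1\le s\le p$. We write $\beta_0=c_0\delta_0$ with fixed $c_0>0$ and fixed $\delta_0$ satisfying $\|\delta_0\|_1=1$. The series $w_t=\delta_0'x_t$ is stationary, and this is the only cointegrating relation.

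The estimator is $\hat\delta=\hat\beta/\|\hat\beta\|_1$, where $(\hat\mu,\hat\beta,\hat\alpha)$ minimises
$$\frac1n\sum_{t=1}^n(y_t-\mu-x_{t-1}'\beta-z_{t-1}'\alpha)^2+\lambda(\|\beta\|_1+\|\alpha\|_1). \tag{2}$$
The predictors are not standardised. In **Case N** (no intercept), $\mu=\mu_0=0$, as in KASY's theory. In **Case I** (intercept), $\mu$ is free.

Fix a $k\times(k-1)$ matrix $H$ of full rank with $\operatorname{sgn}(\delta_0)'H=0$. The stochastic trends are $q_t=H'x_{t-1}$. Let $W$ and $U$ be the Brownian limits of $q_t$ and of the partial sums of $u_t$, and let $\Lambda$ be the usual one-sided long-run covariance. A tilde denotes demeaning in Case I and has no effect in Case N. Put
$$\Phi(b)=\frac1{c_0}\Big(Hb-\delta_0\sum_{j:\delta_{0j}=0}|(Hb)_j|\Big),\qquad 
\mathcal L=\Phi\Big(\Big(\int_0^1\tilde W\tilde W'\Big)^{-1}\Big(\int_0^1\tilde W\,dU+\Lambda\Big)\Big).$$
The property under study is
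$$n(\hat\delta-\delta_0)\xrightarrow{d}\mathcal L. \tag{3}$$
In Case N, $\mathcal L$ is KASY's constrained minimiser in closed form. Their limit criterion is constant in the direction $\delta_0$, and the second term of $\Phi$ enforces their constraint.

Conditions A1–A3 are stated in Appendix A. In brief:

- A1 requires strictly stationary, sub-Gaussian, well-conditioned predictors with geometrically decaying dependence.
- A2 gives the usual behaviour of the trends.
- A3 requires $\ln n\lesssim\ln p\lesssim n^{1/6}$ and $\sqrt{\ln p/n}\ll\lambda\lesssim\ln p/\sqrt n$.

## 4 Limits of the LASSO estimator

Both examples use the following system. Let $\varepsilon_t$, $w_t$, $u_t$ and the entries of $e_t\in\mathbb R^p$ be independent standard normal variables, also independent over time. Set
$$\tau_t=\sum_{i=1}^t\varepsilon_i,\qquad x_t=\binom{\tau_t+w_t}{\tau_t-w_t},\qquad \beta_0=\delta_0=\frac12\binom{1}{-1},\qquad H=\frac12\binom11. \tag{4}$$
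Let $\alpha_0$ have exactly $s$ nonzero entries, each of modulus at least $\lambda$. Here $W$ and $U$ are independent standard Brownian motions, and $\mathcal L=H\int\tilde W\,dU/\int\tilde W^2$.

### 4.1 A drift in the large sample distribution

For a fixed step function $\chi:[0,1]\to\{-1,1\}$, let
$$z_t=\frac{e_t+\chi(t/n)\operatorname{sgn}(u_t)\,e_{t-1}}{\sqrt2}. \tag{5}$$
When $\chi\equiv1$, the predictors show continuation after a positive return shock and reversal after a negative one. The process $(z_t,u_t)$ is then strictly stationary, and A1–A2 hold.

For every $\chi$, the process $(z_t,u_t)$ is one-dependent and has all the second moments of Gaussian white noise. Each vector $(z_{t-1},u_t)$ is exactly standard normal, and $u_t$ is independent of the past. In particular, the predictors meet KASY's mixing and tail conditions.

**Proposition 1** *Consider (4)–(5) in either case. Suppose that A3 holds, $s\ln^2p=o(n)$, and $s/\sqrt n\to\kappa\in[0,\infty]$. Put $\mathcal D=(2\pi)^{-1/2}\int_0^1\chi\tilde W$. If $\kappa<\infty$, then*
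$$n(\hat\delta-\delta_0)\xrightarrow{d}H\,\frac{\int_0^1\tilde W\,dU-\kappa\mathcal D}{\int_0^1\tilde W^2}.$$
*If $\kappa=\infty$, then*
$$\frac{n^{3/2}}{s}(\hat\delta-\delta_0)\xrightarrow{d}-H\,\frac{\mathcal D}{\int_0^1\tilde W^2}.$$

Proof. See Appendix A. ■

In Case N, $\mathcal D\neq0$ almost surely. For $0<\kappa<\infty$, conditionally on $W$, the first limit is normal with the same variance as $\mathcal L$ but a nonzero mean. It gives strictly less probability than $\mathcal L$ to each ball about zero, so (3) fails.

For $\kappa=\infty$, the rate $n$ is lost. If $\|\alpha_0\|_2$ is bounded, least squares on $x_{t-1}$ alone still attains that rate, because its error $z_{t-1}'\alpha_0+u_t$ is white noise independent of $x$. The LASSO is then worse, by an unbounded factor, than discarding all the stationary predictors.

The source of the drift is the third moment
$$\mathrm E(z_{t,j}z_{t-1,j}u_t)=\chi(t/n)/\sqrt{2\pi}.$$
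Each estimated coefficient shifts the fitted values by this amount divided by $n$. The $s$ shifts have the same sign, and the trend multiplies their sum by $\sqrt n$.

An intercept absorbs a constant shift, so $\mathcal D=0$ in Case I when $\chi\equiv1$. If $\chi$ changes sign at mid-sample, then $\mathcal D\ne0$ almost surely in Case I too. This proves the third finding of the Introduction.

### 4.2 Inflation of the limit by shrinkage

The second example replaces (5) by independent predictors with the same second moments.

**Proposition 2** *Consider (4) with $z_t=e_t$, in either case. Suppose that A3 holds, $s\ln^2p=O(n)$, and $s\lambda^2\to\nu\in[0,\infty)$. Then*
$$n(\hat\delta-\delta_0)\xrightarrow{d}\sqrt{1+\nu/4}\;\mathcal L .$$

Proof. See Appendix A. ■

Take Case N and KASY's penalty. The two examples have identical second moments, yet (3) first fails at $s\asymp\sqrt n$ in one and at $s\asymp n/\ln^2p$ in the other.

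## 5 Sharpness of the limits

No model satisfying A1–A2 fails earlier than these examples.

### 5.1 Rate of convergence without an intercept

**Proposition 3** *Consider Case N under A1–A3. If $s\ln^3p=o(n)$, then*
$$\hat\delta-\delta_0=O_p\Big(\frac1n+\frac{s}{n^{3/2}}\Big).$$
*If $s=o(\sqrt n)$, then (3) holds.*

Proof. See Appendix A. ■

Proposition 1 shows that both terms in the rate are attained.

### 5.2 Large sample distribution with an intercept

**Proposition 4** *Consider Case I under A1–A3. If $s\ln^2p=o(n)$, then (3) holds.*

Proof. See Appendix A. ■

The proposition does not require the LASSO to recover the support of $\alpha_0$. It allows serially correlated errors, endogenous trends and nonlinear feedback.

**Corollary 1** *Let $p$ and $\lambda$ satisfy A3. Consider all sequences of models that satisfy A1–A2 and have at most $s$ nonzero entries in $\alpha_0$.*

*(a) In Case N, (3) holds for all of them if and only if $s=o(\sqrt n)$.*

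*(b) In Case I with $\lambda\asymp\ln p/\sqrt n$, (3) holds for all of them if and only if $s=o(n/\ln^2p)$.*

Proof. Sufficiency is Propositions 3 and 4. If the condition in (a) fails, then $s\ge\kappa\sqrt n$ along a subsequence for some $\kappa>0$. Apply Proposition 1 with $\chi\equiv1$ and $\lfloor\kappa\sqrt n\rfloor$ nonzero coefficients. If the condition in (b) fails, apply Proposition 2 in the same way with $\lfloor\nu/\lambda^2\rfloor$ nonzero coefficients and a small $\nu>0$. ■

## 6 Conclusion

Under A1–A3, KASY's limit distribution extends to $s=o(\sqrt n)$ relevant predictors and no further. With an unpenalised intercept and their penalty level, its demeaned version extends to $s=o(n/\ln^2p)$ and no further.

An intercept is therefore worth including even when all stationary variables are known to have mean zero. The protection that it gives depends on the stability of moments beyond the second, which matters in applications where predictive relations change over time. Data-driven penalties, heavy tails and a growing number of trends are not covered here.

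## A Proofs

In Case N, let $g_t=(w_{t-1},z_{t-1}')'$ and $\gamma_0=(c_0,\alpha_0')'$. In Case I, prepend $1$ to $g_t$ and $\mu_0$ to $\gamma_0$. Put $\omega_t=(g_t',u_t)'$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential Orlicz norms.

### Assumptions

The constants $C_0\ge1$ and $\vartheta\in(0,1)$ do not depend on $n$.

**A1** We have $\omega_t=F_n(\eta_t,\eta_{t-1},\dots)$ for i.i.d. random elements $\eta_t$. The variables $w_t,z_t,u_t$ have mean zero, $\mathrm Eg_tu_t=0$, and the eigenvalues of $\Sigma=\mathrm Eg_tg_t'$ lie in $[1/C_0,C_0]$. Let $\omega_t^{(d)}$ be obtained by replacing $\eta_{t-d},\eta_{t-d-1},\dots$ with independent copies. For all unit vectors $a$ and all $d\geq1$,
$$\|a'\omega_t\|_{\psi_2}\le C_0,\qquad \|a'(\omega_t^{(d)}-\omega_t)\|_{\psi_2}\le C_0\vartheta^{2d}.$$

**A2** We have $q_t=\tau_t+\pi_t$, where $\tau_t=\sum_{i=1}^t\varepsilon_i$ and $\varepsilon_i$ is a mean-zero function of $\eta_i$, the same function for all $i$. Also $\mathrm E\|\varepsilon_i\|^2\le C_0$ and $\mathrm E\|\pi_t\|^2\le C_0$. With $Q$ the matrix with rows $\tilde q_t'$, and $V=Q'Q/n^2$,
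$$\big(V,\;Q'u/n\big)\xrightarrow{d}\Big(\int_0^1\tilde W\tilde W',\ \int_0^1\tilde W\,dU+\Lambda\Big),$$
where $W$ has nonsingular covariance.

**A3** $\ln n=O(\ln p)$, $\ \ln p=O(n^{1/6})$, $\ \lambda=O(\ln p/\sqrt n)$, and $\lambda/\sqrt{\ln p/n}\to\infty$.

**Remark 1** *The dependence bound in A1 covers linear processes with uniformly sub-Gaussian innovations whose coefficients decay geometrically in operator norm. It also covers nonlinear processes such as (5) with $\chi\equiv1$. It is not nested with strong mixing. Condition A2 concerns only fixed-dimensional variables. Its first part is the Beveridge–Nelson decomposition, and Hansen (1992) gives primitive conditions for its second part.*

**Notation.** Throughout, $n$ is large, $s\ln^2p=O(n)$, and $C$ denotes constants that do not depend on $n$. Put
$$\ell=s\ln p,\qquad\rho=\sqrt{\ell/n},\qquad r=\sqrt s\,\lambda .$$
Then $\rho\to0$, $\lambda\to0$ and $\rho\le r=O(1)$. On $\mathbb R^n$, let $\langle a,b\rangle_n=a'b/n$, with norm $\|\cdot\|_n$. A bar denotes a sample mean.

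Let $G$ have rows $g_t'$, and put $G_\circ=G-\mathrm EG$ and $\hat\Sigma=G'G/n$. Let $S$ be the support of $\gamma_0$, together with the intercept coordinate in Case I, so that $|S|\le3s$. Let $\mathcal K$ be the set of unit vectors with at most $3Ds$ nonzero entries, in the dimension required by the context. Here $D=\lceil2048C_0^2\rceil+3$.

**The auxiliary problem.** Write $\beta=c\delta_0+Hb$. In Case I, absorb $\bar q'b$ into the intercept. With $v=\gamma-\gamma_0$, criterion (2) becomes
$$\|u-Gv-Qb\|_n^2+P(v)+\lambda R. \tag{6}$$
Here $P(v)=\lambda\sum_j|\gamma_{0j}+v_j|$, with the intercept omitted from the sum, and $R=\|c\delta_0+Hb\|_1-|c|$. Since $\operatorname{sgn}(\delta_0)'\beta=c$, we have $0\le R\le C\|b\|$.

Let $(\check v,\check b)$ minimise (6). Let $\hat v$ be the minimiser of smallest norm when $b$ is fixed at zero. It does not depend on the order of the observations. With $\zeta(v)=G'(u-Gv)/n$, it satisfies $2\zeta(\hat v)\in\partial P(\hat v)$. Define
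$$\hat u=u-G\hat v,\qquad f=G_\circ\hat v,\qquad \Gamma=Q'G\hat v/n .$$
Lemma 4 reduces all four propositions to the study of $\Gamma$.

Call a sample *regular* if
$$\|G'u/n\|_\infty\le\lambda/4\quad\text{and}\quad\sup_{a,b\in\mathcal K}|a'(\hat\Sigma-\Sigma)b|\le\sqrt\rho .$$

**Cut samples.** Attach to each $t\in\mathbb Z$ its own independent sequence $\eta_{t,1},\eta_{t,2},\dots$ of copies of $\eta_t$. Let $\eta_t^+$ denote $\eta_t$ together with that sequence. We realise the coupling in A1 as
$$\omega_t^{(d)}=F_n(\eta_t,\dots,\eta_{t-d+1},\eta_{t-d+1,1},\eta_{t-d+1,2},\dots),\qquad\Delta_t^{(d)}=\omega_t^{(d)}-\omega_t .$$

Let $J=\lceil\log_2n\rceil$. Let the offset $O$ be uniform on $\{0,\dots,2^J-1\}$ and independent of everything else. The letters $L$ and $M$ range over $\{1,2,4,\dots,2^J\}$. The *$L$-blocks* are the nonempty sets
$$\{O+iL+1,\dots,O+(i+1)L\}\cap\{1,\dots,n\},\qquad i\in\mathbb Z.$$
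There are at most $n/L+2$ of them.

Let $d_L(t)\in\{1,\dots,L\}$ be congruent to $t-O$ modulo $L$. The *cut sample* is $\omega_t^L=\omega_t^{(d_L(t))}$. Given $O$, its $L$-blocks are independent and each observation has the law of $\omega_t$. A superscript $L$ marks quantities computed from this sample.

For $h\in\mathbb R^n$, define
$$|h|_M^2=\frac1{nM}\sum_{M\text{-blocks }I}\Big(\sum_{t\in I}h_t\Big)^2 .$$
By the Cauchy–Schwarz inequality,
$$|h|_1=\|h\|_n,\qquad |h|_L\le|h|_M\ \text{ for }M\le L,\qquad|\bar h|\le3|h|_M. \tag{7}$$

### A.1 Propositions

**Proof of Proposition 1.** For nonconstant $\chi$, the map $F_n$ depends on $t$. The proofs of Lemmas 1, 2(a)–(c), 3 and 4 for the observed sample use only the bounds in A1 and the constancy of the first two moments. They therefore still apply. In both examples $\Sigma=I$.

*Step 1: linearisation.* This step needs only $s\ln^2p=O(n)$ and applies to both examples. Let $v^*_j=-(\lambda/2)\operatorname{sgn}(\gamma_{0j})$ on the penalised coordinates, and let $v_j^*=0$ for the intercept. Put
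$$\xi=G'u/n-(\hat\Sigma-I)v^*,\qquad v^\dagger=v^*+\xi_S .$$
By Lemma 1,
$$\|\xi\|_\infty=O_p(\sqrt{\ln p/n})=o_p(\lambda),\quad\|\xi_S\|=O_p(\sqrt{s/n}),\quad\|((\hat\Sigma-I)v^*)_S\|=O_p(r\sqrt{s/n}).$$

The nonzero penalised coefficients have modulus at least $\lambda$. With probability tending to one, adding $v^\dagger$ therefore preserves their signs. Since $\xi-v^\dagger=-v^*+\xi_{S^c}$, we then have $2(\xi-v^\dagger)\in\partial P(v^\dagger)$.

Put $a=\hat v-v^\dagger$. Monotonicity of the subdifferential gives
$$0\le a'\{\zeta(\hat v)-(\xi-v^\dagger)\}=-a'\hat\Sigma a-a'(\hat\Sigma-I)\xi_S .$$
By Lemma 3(a), $a$ has at most $2Ds$ nonzero entries with probability tending to one. Lemma 2(b) now yields
$$\|\hat v-v^\dagger\|=O_p(\rho\sqrt{s/n}). \tag{8}$$

*Step 2: the leading term of $\Gamma$.* Condition on the processes $\tau$ and $u$. The $z$-columns of $G$ are then independent $N(0,\Upsilon)$ vectors. The matrix $\Upsilon$ is tridiagonal, with
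$$\Upsilon_{tt}=1,\qquad\Upsilon_{t,t+1}=\tfrac12\chi(t/n)\operatorname{sgn}(u_t),$$
and has operator norm at most 2. The $w$-column is an independent $N(0,I)$ vector.

Let $\Psi=G'\tilde q/n$. Its intercept entry is zero. Its other entries are conditionally independent centred normal variables with variance at most $2V=O_p(1)$. Hence
$$\Psi'v^*=O_p(r),\qquad\|\Psi_S\|=O_p(\sqrt s),\qquad\sup_{a\in\mathcal K}|\Psi'a|=O_p(\sqrt\ell).$$
Since $\Gamma=\Psi'\hat v$, Step 1 gives
$$\Gamma=\Psi_S'(G'u/n)_S+O_p\Big(r+\frac{s}{\sqrt n}\,r+\frac s{\sqrt n}\sqrt{\frac{s\ln^2p}{n}}\Big).$$

Each relevant $z$-column contributes to the first term with conditional mean $\tilde q'\Upsilon u/n^2$ and conditional variance at most
$$2(\tilde q'\Upsilon\tilde q)(u'\Upsilon u)/n^4=O_p(1/n).$$
The $w$-column contributes $O_p(n^{-1/2})$. Thus
$$\Gamma=s\,\tilde q'\Upsilon u/n^2+o_p(1+s/\sqrt n).$$

*Step 3: the drift.* We have
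$$\tilde q'\Upsilon u=\tilde q'u+\frac12\sum_{t<n}\chi(t/n)\big\{\tilde q_{t+1}|u_t|+\tilde q_t\operatorname{sgn}(u_t)u_{t+1}\big\}.$$
Split $|u_t|$ into its mean $\sqrt{2/\pi}$ and a centred part. Given $\tau$, each of the three centred sums has uncorrelated terms and variance at most $\|\tilde q\|^2=O_p(n^2)$. Therefore
$$\Gamma=\frac s{\sqrt n}\mathcal D_n+o_p\Big(1+\frac s{\sqrt n}\Big),\qquad\mathcal D_n=\frac{1}{\sqrt{2\pi}\,n^{3/2}}\sum_{t<n}\chi(t/n)\tilde q_{t+1}.$$
By the invariance principle, $\mathcal D_n\to\mathcal D$ in distribution, jointly with the limits in A2. Lemma 4 gives both conclusions. ■

**Proof of Proposition 2.** By Step 1 above, $\|\hat v-v^*\|=o_p(1)$. In particular, the $c$-coordinate of $\hat v$ tends to zero. By sparsity and Lemma 2(b),
$$\|\hat u\|_n^2=\|u-Gv^*\|_n^2+o_p(1)=1+\nu/4+o_p(1).$$

The law of $(G,u)$ is invariant under orthogonal maps of $\mathbb R^n$, restricted in Case I to those that fix the constant vector. These maps leave $\hat v$ unchanged. In Case I, $\hat u$ is orthogonal to the constant vector. Thus $\hat u$ is spherically distributed in a space of dimension $n$ or $n-1$ that contains $\tilde q$, and it is independent of $\tilde q$.

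It follows that
$$Q'u/n-\Gamma=\tilde q'\hat u/n=V^{1/2}\|\hat u\|_nZ_n,$$
where $Z_n$ is independent of $V$ and converges in distribution to $N(0,1)$. In particular $\Gamma=O_p(1)$. Lemma 4 completes the proof, because $\mathcal L$ has the law of $H(\int\tilde W^2)^{-1/2}$ times an independent standard normal variable. ■

We prove Proposition 4 next, because Proposition 3 uses its main estimate.

**Proof of Proposition 4.** We show that, in both cases,
$$\frac1n\sum_{t=1}^nq_t(f_t-\bar f)=O_p(r+\rho^2\ln n). \tag{9}$$
In Case I the left side is $\Gamma$, and the right side is $o_p(1)$ when $s\ln^2p=o(n)$. The proposition then follows from Lemmas 3(a) and 4.

Work with one coordinate of $q$. Lemmas 2(c) and 3(a) give $\|f\|_n=O_p(r)$, so the remainder $\pi$ contributes $O_p(r)$. For the random walk $\tau$, use
$$f=f^1+\sum_{j=1}^J\big(f^{2^j}-f^{2^{j-1}}\big)+\big(f-f^{2^J}\big). \tag{10}$$

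Fix $L=2^j$ with $j\geq1$, and let $h=f^L-f^{L/2}$. Given $O$, the families $(\eta_t^+)_{t\in I}$ attached to the full-length $L$-blocks are i.i.d. On each such block, the increments $\varepsilon_t$ and both cut samples are fixed functions of that family.

Permuting the families therefore permutes the rows of both cut samples and leaves the shorter end blocks unchanged. It does not change $\hat v^L$ or $\hat v^{L/2}$. Hence $h$ satisfies the exchangeability condition of Lemma 6.

Take $M=2^{\lfloor j/2\rfloor}\le L/2$, and write $h=(f^L-f)-(f^{L/2}-f)$. Let $\mathcal E$ be the event in Lemma 5. Lemmas 5 and 6 and the Cauchy–Schwarz inequality give
$$\mathrm E\big[|\langle\tau,h-\bar h\rangle_n|1_{\mathcal E}\big]\le C\Big\{\sqrt{M/L}\,(r+\rho^2)+\frac r{\sqrt M}+\rho^2\Big\}\le C\big(2^{-j/4}r+\rho^2\big).$$

The last term of (10) obeys the same bound with $j=J$. There is at most one full-length $2^J$-block, so exchangeability is automatic. The first term is exchangeable with $L=M=1$, and $\|f^1\|_n\le Cr$ on $\mathcal E$. It contributes at most $Cr$. Summing over $j$ proves (9). ■

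**Proof of Proposition 3.** Under A3, $s=o(\sqrt n)$ implies $s\ln^3p=o(n)$. We may therefore assume the latter, which gives $r^2\ln p\to0$. By (9), $\Gamma=\bar q\bar f+o_p(1)$, and $\bar q=O_p(\sqrt n)$. By Lemmas 3(a) and 4, it suffices to show that
$$n\bar f=O_p(s)+o_p(\sqrt n). \tag{11}$$

Choose $L$ with $n/\ln p\le L<2n/\ln p$. By (7) and Lemma 5,
$$\sqrt n\,|\bar f-\bar f^L|=O_p\big(r\ln p/\sqrt n+\rho^2\sqrt{\ln p}\big)=o_p(1).$$
So we may condition on $O$ and work with the cut sample. It has $K\le\ln p+2$ independent blocks $I_1,\dots,I_K$.

Write $v=\hat v^L$. Let $v_i$ be the auxiliary solution after block $i$ is replaced by an independent copy. All $K+1$ samples are regular with probability tending to one. Let $A$ and $A_i$ be the supports of $v$ and $v_i$, each defined to be empty if its sample is not regular. By Lemma 3(a), each has at most $Ds$ elements.

Put $m_i=\sum_{t\in I_i}g_t^L$. Then
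$$n\bar f^L=\sum_im_i'v_i+\sum_im_i'(v-v_i). \tag{12}$$
The vector $m_i$ is centred and independent of $v_i$. By Lemma 1,
$$\mathrm E\big[|m_i'v_i|1\{\|v_i\|\le Cr\}\big]\le C\sqrt L\,r .$$
The first sum in (12) is thus $O_p(r\sqrt{n\ln p})=o_p(\sqrt n)$.

Let $Y_i$ and $\Xi_i$ be the changes in $G'u$ and $G'G$ caused by replacing block $i$. When all the samples are regular, Lemma 3 gives
$$\|v-v_i\|\le\frac Cn\Big\{\|(Y_i)_{A\cup A_i}\|+r\sup_{a,b\in\mathcal K}|a'\Xi_ib|\Big\}. \tag{13}$$

For each coordinate $j$, write $(\sum_im_{ij}^2)^{1/2}=\sup_{\|\theta\|=1}\sum_i\theta_im_{ij}$, and similarly for $Y$. The pairs $(j,\theta)$ have a net of size $e^{C\ln p}$. Lemma 1 and the net argument of Lemma 2 give
$$\mathrm E\max_j\sum_i(m_{ij}^2+Y_{ij}^2)\le C(L\ln p+\ln^2p)\le Cn,$$
$$\sum_i\mathrm E\sup_{a,b\in\mathcal K}|a'\Xi_ib|^2\le CK(L\ell+\ell^2)\le Cn\ell .$$

The set $A$ does not depend on $i$, so the first bound implies
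$$\mathrm E\sum_i\big\{\|(m_i)_A\|^2+\|(Y_i)_A\|^2\big\}\le Csn .$$
By independence, $\mathrm E\|(m_i)_{A_i}\|^2\le CsL$. Exchanging block $i$ with its copy shows that $\mathrm E\|(Y_i)_{A_i}\|^2=\mathrm E\|(Y_i)_A\|^2$. With (13), these bounds give
$$\sum_i\|(m_i)_{A\cup A_i}\|^2=O_p(sn),\qquad\sum_i\|v-v_i\|^2=O_p\Big(\frac{s+r^2\ell}{n}\Big)=O_p\Big(\frac sn\Big).$$
By the Cauchy–Schwarz inequality, the second sum in (12) is $O_p(s)$. This proves (11). ■

### A.2 Lemmata

Let $\mathcal G_{t,m}=\sigma(\eta_t^+,\dots,\eta^+_{t-m+1})$, with $\mathcal G_{t,0}$ trivial.

**Lemma 1** *Let $X_1,\dots,X_n$ satisfy $\|X_t-\mathrm E(X_t\mid\mathcal G_{t,m})\|_{\psi_i}\le a_t\vartheta^m$ for all $m\ge0$. Then, for $N\ge2$,*
$$\Big\|\sum_t(X_t-\mathrm EX_t)\Big\|_{L^N}\le\begin{cases}C\sqrt N\|a\|,&i=2,\\ C(\sqrt N\|a\|+N\|a\|_\infty),&i=1.\end{cases}$$
*Let $\varphi$ be a unit linear form ($i=2$) or a product of two such forms ($i=1$). Under A1, the hypothesis holds with $a_t=C$ for $\varphi(\omega_t)$ and $\varphi(\omega_t^{(d)})$. It holds with $a_t=C\vartheta^d$ for $\varphi(\omega_t^{(d)})-\varphi(\omega_t)$. The depth $d$ may depend on $t$.*

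**Proof of Lemma 1.** For independent centred variables with $\psi_i$-norms at most $a_t$, the displayed bounds are the moment forms of the Hoeffding and Bernstein inequalities (Vershynin, 2018, Chapter 2). In general, write
$$X_t-\mathrm EX_t=\sum_{m\ge1}\{\mathrm E(X_t\mid\mathcal G_{t,m})-\mathrm E(X_t\mid\mathcal G_{t,m-1})\}.$$
The $m$th terms are centred and have norm at most $2a_t\vartheta^{m-1}$. They are independent when $t$ runs through one residue class modulo $m$. Apply the independent bounds to each class and use $\sum_mm\vartheta^{m-1}<\infty$.

For the remaining claims, $\omega_t^{(d)}$ is $\mathcal G_{t,m}$-measurable if $m\ge d$. Otherwise, resampling all $\eta_j^+$ with $j\le t-m$ produces a pair with the law of $(\omega_t,\omega_t^{(m)})$. The same is true for $\omega_t$ itself.

Jensen's inequality, A1 and $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$ then bound the approximation error by $C\vartheta^{2m}$. For the difference, this error is also at most $C\vartheta^{2d}$. The smaller of the two bounds is at most $C\vartheta^d\vartheta^m$. ■

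Write $X\preccurlyeq b$ if $\{\mathrm E(|X|^\ell\mid O)\}^{1/\ell}\le Cb$. This implies $\mathrm EX^2\le C^2b^2$ and $\Pr(|X|>eCb)\le1/p$. Put $\hat\Omega=n^{-1}\sum_t\omega_t\omega_t'$ and
$$N_L(a)^2=\sum_{t=1}^n\Big\{\vartheta^{d_L(t)}(a'\omega_t)^2+\vartheta^{-d_L(t)}\big(a'(\omega_t^L-\omega_t)\big)^2\Big\}.$$

**Lemma 2** *The following bounds hold uniformly in $L$ and $M$. Parts (a)–(c) apply to the observed sample and to each cut sample.*

*(a) $\|G'u/n\|_\infty\le C\sqrt{\ln p/n}$ with probability at least $1-1/p$.*

*(b) $\sup_{a,b\in\mathcal K}|a'(\hat\Sigma-\Sigma)b|\preccurlyeq\rho$.*

*(c) $\sup_{a\in\mathcal K}|G_\circ a|_M\preccurlyeq M^{-1/2}+\rho$.*

*(d) $\sup_{a,b\in\mathcal K}|a'(\hat\Omega^L-\hat\Omega)b|\preccurlyeq\rho L^{-1/2}+\rho^2$.*

*(e) $\sup_{a\in\mathcal K}N_L(a)\preccurlyeq\sqrt{n/L+\ell}$.*

*(f) $\mathrm EN_L(b)^2\le Cn/L$ for every random $b\in\mathcal K$ that is a function of the observed sample.*

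*In particular, each sample is regular with probability at least $1-2/p$.*

**Proof of Lemma 2.** Condition on $O$ in (a)–(e). The supremum of a linear or bilinear form over unit spheres is at most twice its maximum over $1/4$-nets. Such a net in dimension $m$ needs at most $9^m$ points. Taking the union over supports gives a net of size $e^{C\ell}$ for $\mathcal K$. The maximum of $e^{CN}$ variables has $L^N$-norm at most $e^C$ times their largest $L^N$-norm.

Part (a) follows from Lemma 1 with $N=\ln p$, and (b) follows with $N=\ell$.

For (c), write
$$|h|_M=(nM)^{-1/2}\sup_{\|\theta\|=1}\sum_I\theta_I\sum_{t\in I}h_t .$$
For fixed $\theta$, the weights in Lemma 1 have Euclidean norm at most $C\sqrt M$. Take $N=n/M+\ell$.

For (d), the summands are centred and the weights are $C\vartheta^{d_L(t)}$. Their squares sum to at most $Cn/L$. Take $N=\ell$.

The argument for (c) also gives, for each set $T$ of dates,
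$$\sup_{a\in\mathcal K}\Big\{\sum_{t\in T}(a'\omega_t)^2\Big\}^{1/2}\preccurlyeq\sqrt{|T|+\ell},\qquad\sup_{a\in\mathcal K}\Big\{\sum_{t\in T}(a'\Delta_t^{(d)})^2\Big\}^{1/2}\preccurlyeq\vartheta^d\sqrt{|T|+\ell}. \tag{14}$$
The mean of $\omega_t$ contributes at most $\sqrt{|T|}$ to the first bound. Apply (14) to $T=\{t:d_L(t)=d\}$, which has at most $n/L+1$ elements. Summing over $d$ with the triangle inequality proves (e).

For (f), each $d_L(t)$ is uniform on $\{1,\dots,L\}$. It is independent of $b$ and of the innovations. By (14) with $T=\{1,\dots,n\}$,
$$\mathrm EN_L(b)^2=\frac1L\sum_{d\le L}\mathrm E\sum_{t}\big\{\vartheta^d(b'\omega_t)^2+\vartheta^{-d}(b'\Delta_t^{(d)})^2\big\}\le\frac{Cn}L .\qquad■$$

**Lemma 3** *(a) In a regular sample, $\|\hat v\|\le Cr$ and $\hat v$ has at most $Ds$ nonzero entries.*

*(b) Consider two regular samples, with solutions $\hat v\ne\hat v_1$ and scores $\zeta,\zeta_1$. If $a$ is the unit vector along $\hat v_1-\hat v$, then*
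$$\|\hat v_1-\hat v\|\le2C_0\,a'\{\zeta_1(\hat v)-\zeta(\hat v)\}.$$

*(c) In the observed sample,*
$$\epsilon_n:=\sup_{a\in\mathcal K,\ b\neq0}\frac{|\langle Ga,Qb\rangle_n|}{\|Qb\|_n}=o_p(1).$$
*With probability tending to one, $\check v$ also has the properties in (a).*

**Proof of Lemma 3.** We begin with $\epsilon_n$. For one coordinate of $\tau$, let $\tau_t^{[M]}$ be its value just before the $M$-block containing $t$, with $\tau_0=0$. Then $\mathrm E\|\tau-\tau^{[M]}\|_n^2\le CM$.

Take $\sqrt n\le M<2\sqrt n$ and $h=G_\circ a$. In both cases, $\langle\tilde q,Ga\rangle_n=\langle\tilde q,h\rangle_n$. Split $q$ into $\tau^{[M]}$ and $\tau-\tau^{[M]}+\pi$. The Cauchy–Schwarz inequality and (7) give
$$|\langle\tilde q,h\rangle_n|\le O_p(\sqrt n)\,|h|_M+O_p(\sqrt M)\,|h|_1,$$
with factors that do not depend on $h$. By Lemma 2(c), this is $o_p(\sqrt n)$ uniformly over $a\in\mathcal K$. Since $\|Qb\|_n^2=n\,b'Vb$, A2 gives $\epsilon_n=o_p(1)$.

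We now prove (a) and the rest of (c) together. Take $(v,h)=(\hat v,0)$ in the first case and $(v,h)=(\check v,Q\check b)$ in the second. By A2, the projection of $u$ on the columns of $Q$ has $\|\cdot\|_n$-norm $O_p(n^{-1/2})=o_p(\lambda)$. We may thus assume that $2\langle u,h\rangle_n\le\lambda\|h\|_n$.

Put $m=\|v\|+\|h\|_n$. Comparing (6) with its value at the origin gives
$$\|Gv+h\|_n^2+\frac\lambda2\|v\|_1\le2\lambda\|v_S\|_1+\lambda\|h\|_n\le4rm .$$
Split $v$ into groups of $s$ entries in decreasing order of modulus. The Euclidean norms of the groups sum to at most $\|v\|+\|v\|_1/\sqrt s\le9m$. Regularity, and the bound on $\epsilon_n$ when $h\ne0$, then give
$$\|Gv+h\|_n^2\ge\|v\|^2/C_0+\|h\|_n^2-o(1)m^2\ge m^2/(4C_0).$$
Hence $m\le16C_0r$ and $\|Gv+h\|_n^2\le64C_0r^2$.

If $j\notin S$ and $v_j\neq0$, the first-order condition implies $|\{G'(Gv+h)/n\}_j|\ge\lambda/4$. Any set $A$ of at most $3Ds$ such indices therefore satisfies
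$$|A|\lambda^2/16\le2C_0\|Gv+h\|_n^2\le128C_0^2s\lambda^2 .$$
So $|A|\le2048C_0^2s<3Ds$. The total number of such indices obeys the same bound, and $v$ has at most $Ds$ nonzero entries.

For (b), put $e=\hat v_1-\hat v$. Monotonicity of $\partial P$ gives
$$0\le e'\{\zeta_1(\hat v_1)-\zeta(\hat v)\}=e'\{\zeta_1(\hat v)-\zeta(\hat v)\}-e'\hat\Sigma_1e .$$
By (a) and regularity, $e'\hat\Sigma_1e\ge\|e\|^2/(2C_0)$. ■

**Lemma 4** *Suppose that $\Gamma=o_p(\sqrt n)$ and that the $c$-coordinate of $\hat v$ is $o_p(1)$. Then*
$$n(\hat\delta-\delta_0)=\Phi\big(V^{-1}(Q'u/n-\Gamma)\big)+o_p(1+\|\Gamma\|).$$

**Proof of Lemma 4.** Let $h^*=Qb^*$ be the projection of $\hat u$ on the columns of $Q$, so that $nb^*=V^{-1}(Q'u/n-\Gamma)$. Put $a=\check v-\hat v$ and $h=Q\check b$. Measure criterion (6) relative to its value at $(\hat v,0)$.

Since $R\ge0$ and $P(\check v)-P(\hat v)\ge2\langle\hat u,Ga\rangle_n$, the value at $(\check v,\check b)$ is at least
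$$\|Ga+h\|_n^2-2\langle h^*,h\rangle_n. \tag{15}$$
The value at $(\hat v,b^*)$ is at most $-\|h^*\|_n^2+C\lambda\|b^*\|$.

By Lemma 3, with probability tending to one, $a$ has at most $2Ds$ nonzero entries and
$$|\langle Ga,h\rangle_n|\le C\epsilon_n\|Ga\|_n\|h\|_n.$$
Thus $\|Ga+h\|_n^2\ge(1-C\epsilon_n^2)\|h\|_n^2$. Comparing the two values of the criterion gives
$$\|h-h^*\|_n^2\le C\epsilon_n^2\|h\|_n^2+C\lambda\|b^*\| .$$
Multiply by $n$ and use $n\|Qb\|_n^2=(nb)'V(nb)$. Since $\epsilon_n$ and $\lambda$ tend to zero,
$$n\check b=nb^*+o_p(1+\|\Gamma\|).$$

Expression (15) is also nonpositive. Hence $\|a\|\le C\|Ga\|_n=O_p((1+\|\Gamma\|)/\sqrt n)=o_p(1)$. It follows that $\hat\beta=\check c\delta_0+H\check b$, with $\check c\to c_0$ and $\check b\to0$ in probability.

With probability tending to one, the signs of $\hat\beta$ and $\delta_0$ agree on the support of $\delta_0$. On that event
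$$\|\hat\beta\|_1=\check c+\sum_{j:\delta_{0j}=0}|(H\check b)_j|,\qquad\hat\delta-\delta_0=\frac{c_0}{\|\hat\beta\|_1}\Phi(\check b).$$
The result follows because $\Phi$ is Lipschitz and positively homogeneous. ■

The next lemma bounds the effect of cutting the sample on the fitted values.

**Lemma 5** *Let $\mathcal E$ be the event that the observed sample and all cut samples are regular, and that the bounds in Lemma 2(c)–(e) hold with a sufficiently large constant for all $L$ and $M$. Then $\Pr(\mathcal E)\to1$ and, for $M\le L$,*
$$\big\|\,|f^L-f|_M1_{\mathcal E}\big\|_{L^2}\le C\Big(\frac r{\sqrt{LM}}+\frac{\rho^2}{\sqrt L}\Big).$$

**Proof of Lemma 5.** A union bound gives $\Pr(\mathcal E^c)\le C(J+2)^2/p\to0$. We first show that
$$\big\|\,\|\hat v^L-\hat v\|1_{\mathcal E}\big\|_{L^2}\le C\rho/\sqrt L. \tag{16}$$
Let $b$ be the unit vector along $(-\hat v',1)'$ if the observed sample is regular, and a fixed element of $\mathcal K$ otherwise. On $\mathcal E$, Lemma 3 and $r=O(1)$ give
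$$\|\hat v^L-\hat v\|\le C\sup_{a\in\mathcal K}|a'(\hat\Omega^L-\hat\Omega)b| .$$
If $L\le\rho^{-2}$, then (16) follows from Lemma 2(d).

If $L>\rho^{-2}$, then $n/L<\ell$. Expand $\omega_t^L\omega_t^{L\prime}-\omega_t\omega_t'$ in terms of $\omega_t$ and $\omega_t^L-\omega_t$. The weighted Cauchy–Schwarz inequality gives
$$n|a'(\hat\Omega^L-\hat\Omega)b|\le3N_L(a)N_L(b).$$
On $\mathcal E$ we have $N_L(a)\le C\sqrt\ell$. By Lemma 2(f), $\|N_L(b)\|_{L^2}\le C\sqrt{n/L}$. This proves (16) in the remaining range.

Now write
$$f^L-f=G_\circ^L(\hat v^L-\hat v)+(G^L-G)\hat v .$$
By Lemma 2(c) and (16), the first term contributes at most $C(M^{-1/2}+\rho)\rho/\sqrt L$.

Within an $M$-block, the depths $d_L(t)$ are distinct, so $\sum_{t\in I}\vartheta^{d_L(t)}\le C$. The weighted Cauchy–Schwarz inequality in each block gives
$$|(G^L-G)\hat v|_M\le C\,N_L\big((\hat v',0)'\big)/\sqrt{nM}.$$
By Lemmas 2(f) and 3(a), the second term contributes at most $Cr/\sqrt{LM}$. Since $\rho\le r$, the lemma follows. ■

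The last lemma does not assume that $h$ is independent of the random walk.

**Lemma 6** *Let $\tau$ be one coordinate of the random walk in A2, and let $M\le L$. Let $h\in\mathbb R^n$ be random. Suppose that, given $O$, the pairs $(\sum_{t\in I}\varepsilon_t,\sum_{t\in I}h_t)$ indexed by the full-length $L$-blocks are exchangeable. Then there is a random variable $Z$ with $\mathrm EZ^2\le C$ such that*
$$|\langle\tau,h-\bar h\rangle_n|\le Z\big(\sqrt M\,|h|_1+\sqrt L\,|h|_M\big).$$

**Proof of Lemma 6.** Condition on $O$ and put $h^\circ=h-\bar h$. By (7), $|h^\circ|_1\le|h|_1$ and $|h^\circ|_L\le|h^\circ|_M\le4|h|_M$. Below, $Z$ denotes possibly different variables with bounded second moment. In the notation of the proof of Lemma 3,
$$\tau=(\tau-\tau^{[M]})+(\tau^{[M]}-\tau^{[L]})+\tau^{[L]} .$$

The first part contributes at most $Z\sqrt M|h|_1$. The second is constant on $M$-blocks, and each of its values has second moment at most $CL$. By the Cauchy–Schwarz inequality over these blocks, it contributes at most $Z\sqrt L|h|_M$.

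For the third part, number the full-length $L$-blocks $1,\dots,K$. Number the shorter end blocks, which may be absent, $0$ and $K+1$. Let $B_i$ be the sum of $h^\circ$ over block $i$, and let $T_i$ be the value of $\tau^{[L]}$ there. Both are taken to be zero for an absent block. Then
$$T_0=0,\qquad\mathrm ET_i^2\le Cn,\qquad\sum_{i=0}^{K+1}B_i=0,\qquad\|B\|=\sqrt{nL}\,|h^\circ|_L .$$

Let $\bar B$ and $\bar T$ be averages over $1\le i\le K$, set to zero if $K=0$. For these $i$, put $b_i=B_i-\bar B$ and let $a_i$ be the increment of $\tau$ over block $i$. Then
$$n\langle\tau^{[L]},h^\circ\rangle_n=X-\bar T(B_0+B_{K+1})+T_{K+1}B_{K+1},\qquad X=\sum_{1\le j<i\le K}a_jb_i. \tag{17}$$
The last two terms are bounded by $Z\sqrt n\|B\|$. Since $\sum_ib_i=0$,
$$2X=\sum_{i\ne j}\operatorname{sgn}(i-j)a_jb_i-\sum_ia_ib_i .$$

By exchangeability, the law of $(X,\|b\|)$ is unchanged if $\operatorname{sgn}(i-j)$ is replaced by $\operatorname{sgn}(\theta_i-\theta_j)$, where the $\theta_i$ are new independent uniform variables on $[0,1]$. Use the Hoeffding decomposition
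$$\operatorname{sgn}(\theta_i-\theta_j)=2(\theta_i-\theta_j)+\sigma_{ij}.$$
The $\sigma_{ij}$ are antisymmetric and have conditional mean zero given either argument. For $j<i$ they are therefore uncorrelated, and each has variance $1/3$.

Given $a$ and $b$, the linear part of the double sum is $2(\sum_ja_j)\sum_ib_i(\theta_i-\frac12)$. Its second moment is $(\sum_ja_j)^2\|b\|^2/3$. The remaining part has second moment
$$\frac13\sum_{j<i}(a_jb_i-a_ib_j)^2\le\frac13\|a\|^2\|b\|^2 .$$
Consequently, with $0/0=0$,
$$\mathrm E\frac{X^2}{\|b\|^2}\le C\,\mathrm E\Big\{\Big(\sum_ja_j\Big)^2+\|a\|^2\Big\}\le Cn .$$
Since $\|b\|\le\|B\|$, (17) gives $|\langle\tau^{[L]},h^\circ\rangle_n|\le Z\|B\|/\sqrt n\le4Z\sqrt L\,|h|_M$. ■
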